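# How Much Does SGD Remember? Exact Information without Injected Noise, from Centralized Momentum to Asynchronous SGD

Claude

*Autonomous unpublished manuscript*

This article determines how much information stochastic gradient descent (SGD) retains about its training set. Many analyses of hyperparameters replace the stationary law of SGD by a Gaussian and insert that Gaussian into a PAC-Bayesian bound. On a finite training set, however, the gradient noise takes finitely many values, the stationary law can be singular, and the bound can be infinite.

We prove that the replacement is correct in relative entropy, for smooth strongly convex losses and data with a continuous component. With learning rate $\alpha$, batch size $b$ and $N$ samples, the retained information is asymptotically

$$\tfrac12\log\det\Big(I+\frac{b}{\alpha N}V^{-1}\Omega\Big),$$

where $\Omega$ is the sandwich covariance and $V$ is an explicit matrix determined by the optimizer. No noise is added, in the algorithm or in its analysis.

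***Centralized* SGD:** For small learning rates, heavy ball and Nesterov momentum leave the information unchanged, while intermediate quasi-hyperbolic momentum raises it.

***Distributed* SGD:** Staleness lowers the information. In this respect asynchrony does not act as momentum.

Additional Key Words and Phrases: PAC-Bayesian bound, mutual information, stationary distribution, absolute continuity, momentum, asynchronous SGD

## 1 INTRODUCTION

We consider the learning problem

$$\min_{\theta\in\mathbb R^d}\ \mathcal R(\theta)=\mathbb E_{z\sim\mathcal D}\,l(\theta;z),\tag{1}$$

given an i.i.d. training set $S=(z_1,\dots,z_N)$. After a long run on $S$ with a constant learning rate, the output of a stochastic optimizer has a law $Q_S$. PAC-Bayesian theory bounds its generalization error through the divergence $\mathrm{KL}(Q_S\|P)$ from a prior $P$.

Sun, Yang, Xun and Zhang [1], building on [2, 3], use this divergence to derive tuning rules for **quasi-hyperbolic momentum (QHM)** and **asynchronous SGD (ASGD)**. They assume a quadratic risk and Gaussian gradient noise, and take $Q_S$ to be Gaussian. We ask what the divergence is for the algorithms themselves.

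### 1.1 Motivation

***Centralized* SGD.** Given $S$, each step applies one of finitely many maps. Thus $Q_S$ is the invariant measure of an iterated function system, and it may be a fractal [4]. Central limit theorems show that $Q_S$ is close to a Gaussian in the weak topology [5, 6]. This gives no upper bound on the divergence, which is infinite for every singular law. Rigorous information bounds have therefore used real or virtual injected noise [7, 8].

The difficulty is already present in one dimension. For $l=(\theta-z)^2/2$, $z=\pm1$ and $b=1$, the law $Q_S$ is a Bernoulli convolution with ratio $1-\alpha$. Whether these have densities for all ratios near one is a problem going back to Erdős, and to our knowledge it is open [9, 10].

***Distributed* SGD.** The analysis of ASGD in [1] also replaces staleness by momentum, following [11]. That correspondence concerns the mean iterate, whereas the divergence depends on the fluctuations.

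### 1.2 Contribution

(1) We show that $Q_S$ has a density for *every* sufficiently small $\alpha/b$, with overwhelming probability over the data. We then show that it approaches a Gaussian in relative entropy (Theorem 1).

(2) We compute the mutual information between the output and the data up to $o(1)$ (Theorem 2). This yields generalization bounds for the actual algorithms, and an information bound for finite runs that does not grow with the numerical precision.

(3) We determine the effect of momentum and staleness (Theorem 3). The dependence on $b/\alpha$ predicted in [1, 3] is correct. The effects of momentum and asynchrony have the opposite signs to those in the bounds of [1].

### 1.3 Article Organization

Section 2 defines the algorithms. Section 3 gives the assumptions and the plan of proof. Sections 4–6 contain the three theorems. Section 7 discusses related work, and Section 8 concludes. The lemmas are proved in Appendix A.

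## 2 BACKGROUND

### 2.1 Centralized Quasi-hyperbolic Momentum

Let $\hat g_k$ be the average gradient of $b$ examples drawn from $S$ uniformly with replacement. QHM [12] starts with an empty buffer and iterates

$$d_k=(1-\beta)\hat g_k+\beta d_{k-1},\qquad \theta^{k+1}=\theta^k-\alpha[(1-\nu)\hat g_k+\nu d_k],$$

with $\beta\in[0,1)$ and $\nu\in[0,1]$. The choices $\nu=0$, $\nu=1$ and $\nu=\beta$ give SGD, heavy ball and Nesterov momentum.

### 2.2 Distributed Asynchronous SGD

ASGD uses $\theta^{k+1}=\theta^k-\alpha\hat g_k$, where $\hat g_k$ is evaluated at a stale iterate $\theta^{k-\tau_k}$. We allow any sequence $\tau_k\le\tau_{\max}$. A random sequence that is independent of the data and the sampling is handled by conditioning on it.

### 2.3 A Common Form

Number the single-example gradients by *age*, so that $r=1$ is the last one used and $r=T$ is the first. Gradient $r$ is $g_r=\nabla l(\theta_r;z_{i_r})$, where $\theta_r$ is its evaluation point. The output is $\theta_0$. The indices form a *word* $w=(i_1,i_2,\dots)$ of independent uniform elements of $\{1,\dots,N\}$.

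With $\eta=\alpha/b$, both algorithms take the form

$$\theta_s=\theta_{\rm init}-\eta\sum_{s<r\le T}K_{s,r}\,g_r.\tag{2}$$

Here $K_{s,r}\in[0,1]$ is the fraction of gradient $r$ already applied in $\theta_s$, and $K_{s,r}=0$ for $r\le s$. Put $j=\lceil r/b\rceil-\lceil s/b\rceil$.

- For QHM, $K_{s,r}=1-\nu\beta^j$ if $j\ge1$, and $K_{s,r}=0$ otherwise.
- For ASGD, $K_{s,r}=1$ if $j$ exceeds the staleness of the batch containing $s$, and $K_{s,r}=0$ otherwise. The output $s=0$ has staleness zero.

We define $Q_S$ as the law of $\lim_{T\to\infty}\theta_0$ given $S$. Lemma 2 shows that the limit exists.

### 2.4 Generalization Error

Fix any measurable evaluation loss with values in $[0,1]$, such as classification error. Let $\mathcal E(Q)$ be its population mean minus its training mean, averaged over $\theta\sim Q$. McAllester's bound [13] states that with probability at least $1-\epsilon$, for all $Q$,

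$$\mathcal E(Q)\le\sqrt{\frac{\mathrm{KL}(Q\|P)+\log(N/\epsilon)+2}{2N-1}}.\tag{3}$$

## 3 LOGICAL FRAMEWORK: WHERE CAN A DENSITY COME FROM?

### 3.1 Assumptions

**Assumption 1 (Loss).** *For all $\theta$ and $z$, $\mu I\preceq\nabla^2l(\theta;z)\preceq LI$, where $\mu>0$. Also $|\nabla l(0;z)|$ is bounded in $z$.*

**Assumption 2 (Continuous Component).** *An example can be written as $z=(\xi,\omega)$, where $\xi\sim\mathcal N(0,1)$ is a scalar and $\omega$ is independent of $\xi$ and otherwise arbitrary. The gradient $\nabla l$ is $C^2$ in $(\theta,\xi)$. Its first and second derivatives are bounded, uniformly in $z$, for $\theta$ in bounded sets. The vector $B(\theta;z)=\partial_\xi\nabla l(\theta;z)$ satisfies $\mathbb E[BB^\top]\succ0$ for every $\theta$.*

The data need not be Gaussian. Consider logistic regression with weight decay and bounded features $x$. Suppose that, for one label, the law of $x$ dominates a positive multiple of Lebesgue measure on some cube. Let $\omega$ decide whether $x$ comes from this uniform component. If it does, generate one randomly chosen coordinate of $x$ from $\xi$ through the normal distribution function. Assumption 2 then holds, because for $u\ne0$ the function $x\mapsto\langle u,\nabla l\rangle$ is analytic and nonconstant.

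**Assumption 3 (Memory).** *For some $\tau\ge1$ with $\eta\tau\le\mu/(100L^2)$, we have $1-K_{s,r}\le e^{1-(r-s)/\tau}$ whenever $r>s$.*

For QHM one can take $\eta\tau=\alpha/(1-\beta)$, and for ASGD $\eta\tau=\alpha(\tau_{\max}+1)$. So the momentum horizon and the staleness may be of order $1/\alpha$.

**Notation.** Let $\theta^*$ minimize $\mathcal R$, and let $\hat\theta$ minimize the empirical risk $\hat{\mathcal R}$. Put

$$A=\nabla^2\mathcal R(\theta^*),\quad\Sigma=\operatorname{Cov}\nabla l(\theta^*;z),\quad\Omega=A^{-1}\Sigma A^{-1},\quad\gamma=\mu/2,\quad B_i(\theta)=B(\theta;z_i).$$

We have $\Sigma\succ0$, since $\langle u,\nabla l(\theta^*;z)\rangle=0$ almost surely would force $\langle u,B(\theta^*;z)\rangle=0$ almost surely.

Limits are taken along any sequence of algorithms satisfying Assumption 3 with

$$N\to\infty,\qquad\eta\to0,\qquad\rho:=\frac b{\alpha N}\ \text{ bounded}.\tag{4}$$

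This includes a fixed small learning rate with growing batches. Positive constants $c,C$ may change from line to line. They depend only on $\mathcal D,l,d,\theta_{\rm init}$ and, under (4), on $\sup\rho$.

### 3.2 Linear Response

Subtracting two instances of (2) gives

$$\theta_s-\theta_0=\eta\sum_{r\ge1}(K_{0,r}-K_{s,r})\,g_r.\tag{5}$$

A bounded sequence $(x_s)_{s\ge0}$ is a *run with Hessians $H_r$ and forcing $f_r$* if it satisfies (5) with $x_s$ in place of $\theta_s$ and $H_rx_r+f_r$ in place of $g_r$. Here each $H_r$ is symmetric with spectrum in $[\mu,L]$, and $(f_r)$ is bounded. For $u\in\mathbb R^d$, define the adjoint vectors

$$v_r=K_{0,r}u-\eta\sum_{0<s<r}K_{s,r}H_sv_s,\qquad u_r=u-\eta\sum_{0<s<r}H_sv_s.\tag{6}$$

**Lemma 1 (Linear Response).** *For $1\le s\le r$,*

$$e^{-5L\eta(r-s)}|u_s|\le|u_r|\le2e^{-\gamma\eta(r-s)}|u_s|.$$

*Also $|v_r|\le4|u_r|$ for all $r$, and $|v_r|\ge|u_r|/2$ for $r\ge6\tau$. Every run satisfies*

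$$\langle u,x_0\rangle=-\eta\sum_{r\ge1}\langle v_r,f_r\rangle,\qquad|x_s|\le C\eta\sum_{r>s}e^{-\gamma\eta(r-s)}|f_r|.\tag{7}$$

When $H_r\equiv A$, we have $v_r=p_r(A)u$, where

$$p_r(\lambda)=K_{0,r}-\eta\lambda\sum_{0<s<r}K_{s,r}p_s(\lambda).$$

Define

$$V=\eta\sum_{r\ge1}p_r(A)\,\Sigma\,p_r(A).\tag{8}$$

Lemma 1 gives $cI\preceq V\preceq CI$. We write $D_i=\partial/\partial\xi_i$ and $D=(D_1,\dots,D_N)$ for derivatives with respect to the data.

**Lemma 2 (Stationary Iterates).** *A fixed ball $\mathcal B$ contains $\hat\theta$ and all iterates. As $T\to\infty$, $\theta_s$ converges with error at most $Ce^{-\gamma\eta(T-s)}$, uniformly in $S$ and $w$. The limits satisfy (5) and have Lipschitz first derivatives in $(\xi_1,\dots,\xi_N)$.*

*The sequence $(D_i\theta_s)_s$ is a run with Hessians $\nabla^2l(\theta_r;z_{i_r})$ and forcing $\mathbf 1\{i_r=i\}B_i(\theta_r)$. Moreover $\|D\theta_0\|\le C$, and $\mathbb E\|D^2\theta_0\|_{\rm HS}^p\le C_p(\eta+1/N)^{p/2}$ for every $p\ge1$.*

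From now on, $\theta_s$ denotes the limit.

### 3.3 Roadmap

The squared $L^2$ norm of a density equals the density at zero of the difference of two independent samples. We therefore run the algorithm twice on the same data, fix both words, and regard the difference of the outputs as a function of the data.

This difference has a regular density if its derivative is rarely degenerate. The main step is to show that the derivative $D\theta_0$ records the word at every scale, so that two independent words seldom produce nearly equal derivatives. The resulting regularity upgrades a weak central limit theorem to convergence in relative entropy.

## 4 DOES SGD HAVE A GAUSSIAN POSTERIOR?

Let

$$\Lambda(S)=\min_{\theta\in\mathcal B,\,|u|=1}\Big(\frac1N\sum_i\langle u,B_i(\theta)\rangle^2\Big)^{1/2},$$

and let $\Lambda_*>0$ be its population counterpart. Define the event $\mathcal G=\{\Lambda(S)\ge\frac34\Lambda_*\}$, which does not depend on the hyperparameters. Hoeffding's inequality on a finite net gives $\mathbb P(\mathcal G)\ge1-Ce^{-cN}$.

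**Theorem 1 (Posterior of SGD).** *Let Assumptions 1–3 hold.*

*(a) There are constants $\eta_0,N_0$ such that, whenever $\eta\le\eta_0$ and $N\ge N_0$, the law $Q_S$ has a square-integrable density for almost every $S\in\mathcal G$. In particular, its divergence from every nondegenerate Gaussian is finite.*

*(b) Under (4),*

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\ \mathrm{KL}\big(Q_S\,\big\|\,\mathcal N(\hat\theta,\tfrac\alpha bV)\big)\Big]\longrightarrow0.$$

*Remark 4.1 (The Ratio $b/\alpha$ Must Be Large).* By Lemma 2, the support of $Q_S$ is covered by $N^T$ balls of radius $Ce^{-\gamma\eta T}$, for every $T$. Its dimension is therefore at most $2b\log N/(\mu\alpha)$, an estimate of the kind used in [4]. If $d$ exceeds this number, the divergence from any Gaussian prior is infinite.

The proof uses three lemmas. Let $X=(\theta_0-\hat\theta)/\sqrt\eta$, and let $\hat q_S$ be its characteristic function given $S$.

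**Lemma 3 (The Derivative Records the Word).** *There are $c_0,c>0$ with the following property. Put $m=\lfloor c_0\min(1/\eta,N)\rfloor$ and fix $S$ with $\Lambda(S)\ge\Lambda_*/2$. Let $0<x\le c$ and $\varepsilon=x\eta\sqrt m$. For every unit vector $u$ and all $\theta^\circ\in\mathbb R^d$, $y^\circ\in\mathbb R^N$,*

$$\mathbb P_w\big(|\theta_0-\theta^\circ|\le\varepsilon,\ |D\langle u,\theta_0\rangle-y^\circ|\le\varepsilon\big)\le x^{cm}.$$

**Lemma 4 (High Frequencies).** *There are $\eta_0,N_0$ such that, for $\eta\le\eta_0$ and $N\ge N_0$, some finite $C'$ satisfies*

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\int_{|y|>R}|\hat q_S(y)|^2dy\Big]\le C'R^{-1/2}\qquad\text{for all }R\ge1.$$

*Under (4), $C'$ stays bounded.*

**Lemma 5 (Low Frequencies).** *We have $\mathbb E[|X|^4\mid S]\le C$. Under (4), the first two conditional moments of $X$, and $\hat q_S(y)$ for each fixed $y$, differ from those of $\mathcal N(0,V)$ by terms that tend to zero in probability.*

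*Proof of Theorem 1.* Lemma 4 and Plancherel's theorem show that $X$ has a conditional density $q_S\in L^2$ for almost every $S\in\mathcal G$. Its support is compact and $q_S\log q_S\le q_S^2$, so (a) follows.

Let $\varphi$ be the density of $\mathcal N(0,V)$. Apply Lemma 5 and bounded convergence on $\{|y|\le R\}$, and Lemma 4 outside this set. Letting $R\to\infty$ gives

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|q_S-\varphi\|_2^2\big]\to0.\tag{9}$$

Now let $q$ be any density with fourth moment at most $C$, and write $\mathrm{KL}(q\|\varphi)=\int(q\log\frac q\varphi-q+\varphi)$. On $\{|x|\le R\}$ the integrand is at most $(q-\varphi)^2/\varphi$. Elsewhere it is at most $2(q-\varphi)^2+2\varphi^2+\varphi+C(1+|x|^2)q$. Hence

$$\mathrm{KL}(q\|\varphi)\le C_R\|q-\varphi\|_2^2+C/R^2.\tag{10}$$

Combine (9) and (10) and let $R\to\infty$. This proves (b), since relative entropy is invariant under affine changes of variable. □

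## 5 HOW MUCH DOES SGD REMEMBER?

### 5.1 Information Theorem

Write $I_{\mathcal G}$ for mutual information under the law conditioned on $\mathcal G$.

**Theorem 2 (Retained Information).** *Under Assumptions 1–3 and (4),*

$$I_{\mathcal G}(\theta_0;S)=\mathcal I+o(1),\qquad\mathcal I:=\frac12\log\det\Big(I+\frac b{\alpha N}V^{-1}\Omega\Big).$$

*Proof.* By passing to subsequences, we may assume that $\rho$ and $V$ converge. Condition on $\mathcal G$ and put $Y=(\hat\theta-\theta^*)/\sqrt\eta$. Since $|\hat\theta-\theta^*|\le|\nabla\hat{\mathcal R}(\theta^*)|/\mu$, the fourth moment of $Y$ is bounded. A Taylor expansion of $\nabla\hat{\mathcal R}(\hat\theta)=0$ and the central limit theorem give $Y\Rightarrow\mathcal N(0,\rho\Omega)$.

Let $\mathsf H$ denote differential entropy. As $Y$ is a function of $S$,

$$I_{\mathcal G}(\theta_0;S)=\mathsf H(X+Y)-\mathsf H(X\mid S).$$

Theorem 1(b) and the convergence of second moments in Lemma 5 give $\mathsf H(X\mid S)\to\frac12\log\det(2\pi eV)$.

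The density of $X+Y$ is $\mathbb E\,q_S(\cdot-Y)$. By (9), its $L^2$ distance from $\mathbb E\,\varphi(\cdot-Y)$ tends to zero. By Plancherel's theorem and dominated convergence, the latter function tends in $L^2$ to the density of $\mathcal N(0,V+\rho\Omega)$. The fourth moment of $X+Y$ is bounded, so its second moments converge and (10) applies with this Gaussian. Thus $\mathsf H(X+Y)\to\frac12\log\det(2\pi e(V+\rho\Omega))$. □

### 5.2 Consequences for Generalization

**Corollary 5.1.** *Under the same hypotheses,*

$$|\mathbb E\,\mathcal E(Q_S)|\le\sqrt{\frac{\mathcal I+o(1)}{2N}}.$$

*For a fixed prior $P=\mathcal N(\theta_P,\lambda_0I)$, the divergence in (3) is*

$$\mathrm{KL}(Q_S\|P)=\frac d2\log\frac{\lambda_0b}\alpha-\frac12\log\det V-\frac d2+\frac{|\theta^*-\theta_P|^2}{2\lambda_0}+o_{\mathbb P}(1).\tag{11}$$

*Proof.* For a fixed $\theta$, Hoeffding's lemma bounds the moment generating function of the generalization gap, conditioned on $\mathcal G$, by $e^{t^2/(8N)}/\mathbb P(\mathcal G)$. As in [14], the Donsker–Varadhan inequality gives

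$$\big|\mathbb E[\mathcal E(Q_S)\mid\mathcal G]\big|^2\le\frac{I_{\mathcal G}(\theta_0;S)-\log\mathbb P(\mathcal G)}{2N}.$$

The complement of $\mathcal G$ contributes at most $Ce^{-cN}$.

For (11), write the divergence as $-\mathsf H(Q_S)+\frac d2\log(2\pi\lambda_0)+\mathbb E_{Q_S}|\theta-\theta_P|^2/(2\lambda_0)$. Theorem 1(b) and Lemma 5 give $\mathsf H(Q_S)=\frac12\log\det(2\pi e\eta V)+o_{\mathbb P}(1)$, and the last expectation tends to $|\theta^*-\theta_P|^2$ in probability. □

A finite run has a discrete law given $S$, so a finite-time statement must involve the precision of the output. The next corollary shows that the precision affects only the required running time.

**Corollary 5.2 (Finite Runs).** *Let $U$ be the output after $T$ single-example gradients, rounded to a grid of any mesh $\varepsilon\le1$. If $T\ge C\eta^{-1}\log\frac1{\eta\varepsilon}$, then $I_{\mathcal G}(U;S)\le\mathcal I+o(1)$, uniformly in $\varepsilon$.*

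*Proof.* Let $U'$ be the rounding of $\theta_0$. If $U\ne U'$, then $\theta_0$ is within $Ce^{-\gamma\eta T}$ of a cell boundary. By (9), the density of $\theta_0$ given $\mathcal G$ has $L^2$ norm at most $C\eta^{-d/4}$. The Cauchy–Schwarz inequality gives

$$\mathbb P(U\ne U'\mid\mathcal G)\le C\eta^{-d/4}(e^{-\gamma\eta T}/\varepsilon)^{1/2}\le\eta\varepsilon.$$

At most $(C/\varepsilon)^d$ cells meet $\mathcal B$. By Fano's inequality, the conditional entropy of $U$ given $U'$ is $o(1)$. Finally, $I_{\mathcal G}(U';S)\le I_{\mathcal G}(\theta_0;S)$. □

## 6 HOW DO MOMENTUM AND ASYNCHRONY CHANGE THE INFORMATION?

Suppose that $\Sigma$ commutes with $A$, as the determinant calculations in [1] also require. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A$, and put $h(\lambda)=2\lambda\eta\sum_rp_r(\lambda)^2$. Then $V=\frac12\Sigma A^{-1}h(A)$, and

$$\mathcal I=\frac12\sum_{j=1}^d\log\Big(1+\frac{2b}{\alpha N\lambda_j\,h(\lambda_j)}\Big).\tag{12}$$

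A larger $h$ therefore means less retained information, and a smaller divergence in (11).

**Theorem 3 (Effect of the Optimizer).** *Let Assumption 3 hold and let $\lambda\in[\mu,L]$.*

*(a) For QHM with $\alpha\to0$, $\alpha/(1-\beta)\to W$ and $\nu$ convergent,*

$$h(\lambda)\to\frac{1+(1-\nu)^2W\lambda}{1+(1-\nu)W\lambda}\le1.$$

*(b) For ASGD, $h(\lambda)\ge1$ for every staleness sequence. For $M$ workers served in rotation, with $\alpha\to0$ and $\alpha(M-1)\to W$,*

$$h(\lambda)\to\frac{1+\sin W\lambda}{\cos W\lambda}.$$

*Remark 6.1 (Centralized SGD).* SGD, heavy ball and Nesterov momentum all have $h\to1$, and (11) then agrees with the leading terms in [1, 3]. The schedule of [1] keeps $\alpha\beta/(1-\beta)$ fixed and takes $\nu=1/2$. Since $h=1-\nu(1-\nu)W\lambda+O(W^2)$, this choice *maximizes* the information to first order in $W$. The bound in [1] tracks the effect of momentum on the trace of the covariance, but its effect on the determinant dominates.

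*Remark 6.2 (Distributed SGD).* The ASGD bound in [1] corresponds to $h=1/(M-1)$. For $M>2$, no staleness sequence satisfying Assumption 3 produces this value. Both remarks concern information and the bounds built on it. They do not rank the optimizers by test error.

*Proof.* (a) Rescale age by $t=\eta r$. Off the diagonal, the kernel converges boundedly to $k(t-t')$, where $k(t)=1-\nu e^{-t/W}$, or $k=1$ if $W=0$. By Gronwall's inequality, $p_r(\lambda)$ converges to the solution of $p=k-\lambda\,k*p$. Lemma 1 supplies an exponential majorant, so $h\to2\lambda\int_0^\infty p^2$.

If $W=0$, then $p(t)=e^{-\lambda t}$. Otherwise, the Laplace transform of $p$ is

$$\frac{1+(1-\nu)Ws}{Ws^2+(1+(1-\nu)W\lambda)s+\lambda}.$$

A function with transform $(b_1s+b_0)/(a_2s^2+a_1s+a_0)$, where all $a_j>0$, has squared $L^2$ norm $(b_1^2a_0+b_0^2a_2)/(2a_0a_1a_2)$. Substitution gives (a).

(b) Take $u=1$ and $H_r=\lambda$ in (6), and recall that $K_{0,r}=1$. Since $|p_r|\le4|u_r|$ and $4\eta\lambda<1$, every $u_r$ is positive. Induction in $p_r-u_r=\eta\lambda\sum_{0<s<r}(1-K_{s,r})p_s$ then gives $p_r\ge u_r\ge u_{r+1}$. Hence

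$$1=\sum_r(u_r^2-u_{r+1}^2)=\eta\lambda\sum_rp_r(u_r+u_{r+1})\le h(\lambda).$$

Rotation gives constant staleness $M-1$. As in (a), $p_r$ converges to the solution of $p'(t)=-\lambda p(t-W)$, with $p(0)=1$ and $p=0$ on $t<0$. For $W>0$ we follow [15]. The even function $\Psi(t)=\int p(s)p(s+t)\,ds$ satisfies $\Psi'(t)=-\lambda\Psi(W-t)$ on $(0,W)$, and $\Psi'(0+)=-1/2$. Thus $\Psi(W)=1/(2\lambda)$ and $\Psi(t)=\Psi(0)\cos\lambda t-\sin(\lambda t)/(2\lambda)$. Solving for $2\lambda\Psi(0)$ proves the formula. □

## 7 RELATED WORK

### 7.1 Stationary Distributions

Gaussian limits for constant-step SGD go back at least to Pflug [5]. Negrea et al. [6] treat joint limits in the step size and sample size, and Gitman et al. [16] compute the stationary covariance of QHM on quadratics. Lemma 5 and Theorem 3 are calculations of these known kinds. Li and Wu [17] obtain convergence in total variation for streaming regression with Gaussian errors, where the noise itself has a density. We know of no earlier Gaussian limit in total variation or relative entropy when the only noise is the resampling of a finite training set.

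### 7.2 Generalization Analysis

The mutual information bound is due to Xu and Raginsky [14]. Pensia et al. [7] apply it to algorithms with injected noise. Neu et al. [8] treat SGD through virtual perturbations, at the price of an additional sensitivity term. Camuto et al. [4] bound generalization by the fractal dimension of $Q_S$, which equals $d$ in the setting of Theorem 1(a). Stability bounds for momentum [18] and delay [19] control the smooth training loss, whereas Corollary 5.1 applies to every bounded evaluation loss.

### 7.3 Absolute Continuity

Averaging an $L^2$ norm over parameters is the transversality method of fractal geometry [20, 21]. Its standard hypothesis must hold for every pair of words, and is usually verified under strong contraction. The maps of SGD are nonlinear and close to the identity. Lemma 3 replaces transversality by a statement about most pairs of words. Lemma 4 then uses standard tools from Malliavin calculus [22, 23].

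## 8 CONCLUSIONS

For smooth strongly convex problems with a continuous data component, resampling alone gives SGD a density, and this density is Gaussian in the limit. The retained information depends on $b/(\alpha N)$ and on the linear response of the optimizer. The dimension is fixed throughout, and the constants are not explicit. Non-convex losses, unbounded staleness and purely discrete data remain open.

## A APPENDIX

We use McDiarmid's inequality in the following form. If changing the $r$th of a family of independent variables changes a function by at most $c_r$, then the function deviates from its mean by $t$ in a given direction with probability at most $\exp(-2t^2/\sum c_r^2)$.

Assumption 3 implies $\eta L\tau\le1/100$ and

$$|K_{0,r}-K_{s,r}|\le\min\{1,e^{1-(r-s)/\tau}\}.\tag{13}$$

### A.1 Proof of Lemma 1

Suppose that $|v_s|\le4|u_s|$ for $s<r$. Then $|u_{s+1}|\ge(1-4\eta L)|u_s|\ge e^{-5\eta L}|u_s|$ for these $s$. We have

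$$v_r-u_r=-(1-K_{0,r})u+\eta\sum_{0<s<r}(1-K_{s,r})H_sv_s.$$

Since $5\eta L\le1/(2\tau)$, it follows that

$$|v_r-u_r|\le\big(e^{1-r/(2\tau)}+22\eta L\tau\big)|u_r|\le3|u_r|.$$

This closes the induction. It also gives $|v_r|\ge|u_r|/2$ for $r\ge6\tau$.

Next, $u_{r+1}=(I-\eta H_r)u_r-\eta H_r(v_r-u_r)$ and $22\eta L^2\tau\le\mu/2$. Therefore

$$|u_{r+1}|\le\big(1-\gamma\eta+\eta Le^{1-r/(2\tau)}\big)|u_r|.$$

The last terms in the parentheses sum to less than $0.06$, which proves the upper bound on $|u_r|$.

In particular $u_r\to0$. So $u=\eta\sum_{s\ge1}H_sv_s$, and hence $v_r=\eta\sum_{s\ge1}(K_{0,r}-K_{s,r})H_sv_s$. For a run, (13) and the decay of $v_s$ justify exchanging sums:

$$\sum_r\langle v_r,H_rx_r+f_r\rangle=\sum_s\langle H_sv_s,x_s-x_0\rangle.$$

Cancelling the common terms gives the identity in (7), and hence the bound at $s=0$. The sequence $(x_{s+j})_{j\ge0}$ is a run for the shifted kernel, which gives the bound for every $s$. □

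### A.2 Proof of Lemma 2

Extend a finite trajectory by $\theta_r=\theta_{\rm init}$ and $g_r=0$ for $r>T$, so that (5) holds for all $s$. By the mean value theorem, $\theta_s-\theta^*$ is a run with forcing $\nabla l(\theta^*;z_{i_r})$ for $r\le T$. For $r>T$, take $H_r=\mu I$ and forcing $-\mu(\theta_{\rm init}-\theta^*)$. By (7), the iterates lie in a fixed ball. We enlarge it to contain $\hat\theta$, which is bounded by Assumption 1.

The difference of two trajectories with horizons at least $T$ is a run whose forcing is bounded and vanishes for $r\le T$. So (7) gives the stated convergence.

For finite $T$, differentiating (5) shows that $(D_i\theta_s)$ is the stated run, with forcing truncated at $T$. Thus

$$|D_i\theta_s|\le Cn_s(i),\qquad n_s(i):=\eta\sum_{r>s}e^{-\gamma\eta(r-s)}\mathbf 1\{i_r=i\}.\tag{14}$$

Similarly, $(D_iD_j\theta_s)$ is a run with forcing of norm at most

$$C\big(n_r(i)+\mathbf 1\{i_r=i\}\big)\big(n_r(j)+\mathbf 1\{i_r=j\}\big).$$

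Put $\bar n(i)=\eta\sum_re^{-\gamma\eta r/3}\mathbf 1\{i_r=i\}$. Since $e^{-\gamma\eta r/3}n_r(i)\le\bar n(i)$, (7) gives

$$|D_iD_j\theta_0|\le C\big(\bar n(i)\bar n(j)+\mathbf 1\{i=j\}\bar n(i)\big).$$

As $|\bar n|_2\le|\bar n|_1\le C$, we obtain $\|D\theta_0\|_{\rm HS}+\|D^2\theta_0\|_{\rm HS}\le C|\bar n|_2\le C$.

These bounds are uniform in $T$ and hold at every age by shifting. Hence the first derivatives converge as $T\to\infty$, and the second-derivative bounds hold almost everywhere for the limit.

Finally, $\mathbb E|\bar n|_2^2\le C(\eta+1/N)$, and changing $i_r$ changes $|\bar n|_2$ by at most $2\eta e^{-\gamma\eta r/3}$. McDiarmid's inequality gives all higher moments. □

### A.3 Proof of Lemma 3

We may assume $m\ge1$. The $B_i$ are bounded on $\mathcal B$ and $\Lambda(S)\ge\Lambda_*/2$. So there is a constant $\kappa\in(0,1)$ such that, for all $\theta\in\mathcal B$ and $v\in\mathbb R^d$,

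$$\#\{i:|\langle v,B_i(\theta)\rangle|\ge\kappa|v|\}\ge\kappa N.\tag{15}$$

We will choose a large constant $a\ge\max(1,1/L)$ and a small constant $c_0\le\kappa/8$. The constants $C$ in Steps 1 and 2 do not depend on them.

Put $k=\lceil a/\eta\rceil$, so that $k\ge6\tau$ and $\eta k\le2a$. For $j=1,\dots,J$, call the positions in the block $I_j=\{jk+1,\dots,jk+m\}$ *free*. Freeze the word at all other positions. Let $E$ be the event in the lemma, and suppose that

$$2\varepsilon<\tfrac{\kappa^2}{32}\,\eta\sqrt m\,e^{-20LaJ}.\tag{16}$$

We show that $E$ has conditional probability at most $e^{-\kappa^2mJ/72}$. Taking the largest $J$ allowed by (16) then proves the lemma.

Let $w,\tilde w\in E$ agree on $I_1,\dots,I_{j-1}$. Tildes mark quantities belonging to $\tilde w$. The vectors $u_r,v_r$ are formed from the Hessians along $w$. Put

$$t=jk,\qquad F=I_j\cup\dots\cup I_J,\qquad e_r=e^{-\gamma\eta|r-t|},\qquad\delta_r=|\tilde\theta_r-\theta_r|.$$

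The spacing of the blocks gives, for every $s$,

$$\sum_{r\text{ free}}e^{-\gamma\eta|r-s|}\le Cm,\qquad\sum_{r\in F\setminus I_j}e_r\le Cme^{-\gamma a}.\tag{17}$$

**Step 1: The two trajectories are close.** We claim that

$$|v_r|\,\delta_r\le Cm\eta\,e_r|u_t|\qquad(r\ge1).\tag{18}$$

The difference $\tilde\theta-\theta$ is a run with bounded forcing supported on $F$. By (7) and (17), $\delta_r\le Cm\eta$. Together with Lemma 1, this proves (18) for $r\ge t$.

For $r<t$ we use the closeness of the outputs. By (5),

$$\delta_s\le\delta_0+\eta\sum_r|K_{0,r}-K_{s,r}|\big(L\delta_r+C\mathbf 1_F(r)\big).$$

By (13), the numbers $c_{s,r}=|K_{0,r}-K_{s,r}|e^{10L\eta(r-s)}$ satisfy $c_{s,r}\le e$ and

$$\eta L\sum_rc_{s,r}\le\eta L+\tfrac1{10}+2e\eta L\tau<\tfrac12.$$

The supremum $\sup_se^{-10L\eta s}\delta_s$ is finite, so it is at most

$$2\delta_0+C\eta\sum_{r\in F}e^{-10L\eta r}\le Cm\eta\,e^{-10L\eta t}.$$

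Here we used $\delta_0\le2\varepsilon$ and (16). Since $|v_r|\le4e^{5L\eta(t-r)}|u_t|$ for $r<t$, and $5L\ge\gamma$, the claim follows.

**Step 2: New indices in $I_j$ are visible in the derivative.** The sequence $D_i\tilde\theta-D_i\theta$ is a run with the Hessians $H_r$ of $w$ and forcing

$$(\tilde H_r-H_r)D_i\tilde\theta_r+\mathbf 1\{\tilde i_r=i\}\big(B_i(\tilde\theta_r)-B_i(\theta_r)\big)+\big(\mathbf 1\{\tilde i_r=i\}-\mathbf 1\{i_r=i\}\big)B_i(\theta_r).\tag{19}$$

We have $\|\tilde H_r-H_r\|\le C\delta_r+L\mathbf 1_F(r)$. Pair the first two terms of (19) with $v_r$ and sum over $r$. By (14), (18) and Lemma 1, the result is at most $C|u_t|\sum_{r:\tilde i_r=i}\pi_r$ in absolute value, where

$$\pi_r=m\eta\,e_r+\eta\sum_{0<s<r}\big(m\eta+\mathbf 1_F(s)\big)e_s\,e^{-\gamma\eta(r-s)}.$$

These weights do not depend on the words. By (17), for a constant $C_1$,

$$\sum_r\pi_r\le C_1m,\qquad\sum_{r\text{ free}}\pi_r\le Cm^2\eta.$$

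Call an index $i$ *light* if the frozen positions carrying $i$ have total weight at most $4C_1m/(\kappa N)$. At most $\kappa N/4$ indices are not light.

For $r\in I_j$, let $\mathcal A_r$ be the set of light indices $i$ that do not occur in block $I_j$ of $w$ and satisfy $|\langle v_r,B_i(\theta_r)\rangle|\ge\kappa|v_r|$. This set depends only on $w$. By (15),

$$|\mathcal A_r|\ge\tfrac34\kappa N-m\ge\tfrac12\kappa N+m.$$

Call a position $r\in I_j$ *revealing* if $\tilde i_r\in\mathcal A_r$ and $\tilde i_r$ occurs only once in block $I_j$ of $\tilde w$. Let $Z$ be the set of indices at revealing positions.

For $i\in Z$, the third term of (19) is nonzero at exactly one position $r\in I_j$. At that position, Lemma 1 gives $|v_r|\ge\frac12e^{-5Lc_0}|u_t|\ge|u_t|/4$ when $c_0$ is small. The remaining contributions of the third term lie in $F\setminus I_j$. Summing the identity in (7) over $i\in Z$ therefore gives

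$$\sum_{i\in Z}\big|\langle u,D_i\tilde\theta_0-D_i\theta_0\rangle\big|\ge\eta|u_t|\Big[\frac\kappa4|Z|-C\Big(\frac{m^2}N+m^2\eta+me^{-\gamma a}\Big)\Big].$$

Both $m/N$ and $m\eta$ are at most $c_0$. Choose $a$ and $c_0$ so that $C(2c_0+e^{-\gamma a})\le\kappa^2/32$. If $|Z|\ge\kappa m/4$, then the Cauchy–Schwarz inequality, $|Z|\le m$ and (16) give

$$\big|D\langle u,\tilde\theta_0\rangle-D\langle u,\theta_0\rangle\big|\ge\tfrac{\kappa^2}{32}\,\eta\sqrt m\,e^{-5L\eta t}>2\varepsilon.$$

This contradicts $w,\tilde w\in E$. Hence $|Z|<\kappa m/4$.

**Step 3: Counting.** Fix values on $I_1,\dots,I_{j-1}$ that extend to a word in $E$, and choose one such word $w$. By Step 2, every value of the block $I_j$ that also extends to a word in $E$ has fewer than $\kappa m/4$ revealing positions relative to $w$.

In a uniformly random block, each position is revealing with probability at least $(|\mathcal A_r|-m)/N\ge\kappa/2$. Changing one index changes the number of revealing positions by at most three. By McDiarmid's inequality, at most a fraction $e^{-\kappa^2m/72}$ of the values of $I_j$ extend to $E$. Multiplying over $j=1,\dots,J$ completes the proof. □

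### A.4 Proof of Lemma 4

Let $\theta_0'$ be the output for an independent word $w'$ on the same data. Put $\Delta=(\theta_0-\theta_0')/\sqrt\eta$, and let $\sigma=\min_{|u|=1}|D\langle u,\Delta\rangle|$. Define the cutoff

$$\chi=\min\big\{1,\,(4\Lambda(S)/\Lambda_*-2)_+\big\}.$$

It is $C$-Lipschitz in $(\xi_i)$, equals one on $\mathcal G$, and vanishes when $\Lambda(S)\le\Lambda_*/2$.

**Step 1: Negative moments.** Fix $w'$ and a training set with $\chi>0$. Put $\varepsilon=x\eta\sqrt m$, and take $\varepsilon$-nets of $\mathcal B$ and of the unit sphere. If $\sqrt\eta\,\sigma\le\varepsilon$, then some net points $\theta^\circ,u$ satisfy

$$|\theta_0-\theta^\circ|\le\varepsilon,\qquad|D\langle u,\theta_0\rangle-D\langle u,\theta_0'\rangle|\le C\varepsilon.$$

For small $x$, Lemma 3 and a union bound give

$$\mathbb P_w\big(\sigma\le x\sqrt{\eta m}\big)\le C(x\eta)^{-2d}(Cx)^{cm}.$$

So $\mathbb E[\mathbf 1_{\{\chi>0\}}\sigma^{-8d}]$ is finite once $m$ exceeds a constant. This determines $\eta_0$ and $N_0$. Under (4), $m$ is of order $1/\eta$, and $\eta^{-2d}(Cx)^{cm/2}$ is bounded for $Cx\le1/2$. The expectation is then uniformly bounded.

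**Step 2: Integration by parts.** Let $\boldsymbol\xi=(\xi_1,\dots,\xi_N)$. For a bounded Lipschitz field $U:\mathbb R^N\to\mathbb R^N$, put $D^*U=\langle U,\boldsymbol\xi\rangle-\operatorname{div}U$. Gaussian integration by parts gives $\mathbb E\langle DG,U\rangle=\mathbb E[G\,D^*U]$ for bounded Lipschitz $G$. Meyer's inequality [22, Section 1.5] states that, for $1<p<\infty$,

$$\mathbb E|D^*U|^p\le C_p\,\mathbb E\big(|U|^p+\|DU\|_{\rm HS}^p\big),$$

with $C_p$ independent of $N$. We apply both facts with $w,w'$ and the $\omega_i$ fixed, and then average.

Take $p=2d$ and $p'=p/(p-1)$. For $\epsilon>0$ and a coordinate vector $\mathbf e_j\in\mathbb R^d$, put

$$U=D\Delta^\top\big(D\Delta\,D\Delta^\top+\epsilon I\big)^{-1}\mathbf e_j.$$

Then $|U|\le\sigma^{-1}$ and $\|DU\|_{\rm HS}\le3\sigma^{-2}\|D^2\Delta\|_{\rm HS}$. The product rule gives

$$D^*(\chi^pU)=\chi^{p-1}\big[D^*(\chi U)-(p-1)\langle D\chi,U\rangle\big].$$

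Note that $D\chi=0$ almost everywhere on $\{\chi=0\}$. By Meyer's inequality, Step 1, Lemma 2 and the Cauchy–Schwarz inequality, the bracket has $L^p$ norm at most some $C'$ independent of $\epsilon$. Under (4), $C'$ is bounded. Below, $C'$ denotes any constant with these properties.

Let $\psi$ be smooth and bounded, with bounded gradient. Integrate $\psi(\Delta)$ by parts against $\chi^pU$, apply Hölder's inequality, and let $\epsilon\to0$. This gives

$$\big|\mathbb E[\chi^p\,\partial_j\psi(\Delta)]\big|\le C'\big(\mathbb E[\chi^p|\psi(\Delta)|^{p'}]\big)^{1/p'}.\tag{20}$$

**Step 3: Regularity.** Let $f_t$ be the density obtained by weighting the law of $\Delta$ by $\chi^p$ and convolving with $\mathcal N(0,tI)$. By Jensen's inequality, (20) also holds for this measure. By duality, $\int|\partial_jf_t/f_t|^pf_t\le C'$.

Thus $f_t^{1/p}$ is bounded in $W^{1,p}(\mathbb R^d)$, uniformly in $t$. Since $p=2d$, Morrey's inequality shows that $f_t^{1/p}$ is uniformly bounded and uniformly Hölder continuous with exponent $1/2$. The same then holds for $f_t$.

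The Fourier transform of $f_t$ is $\mathbb E[\chi^p|\hat q_S(y)|^2]\,e^{-t|y|^2/2}$. For a standard Gaussian vector $\zeta\in\mathbb R^d$, Fourier inversion gives

$$\frac1{(2\pi)^d}\int\mathbb E\big[\chi^p|\hat q_S(y)|^2\big]e^{-t|y|^2/2}\big(1-e^{-|y|^2/(2R^2)}\big)dy=f_t(0)-\mathbb Ef_t(\zeta/R)\le C'R^{-1/2}.$$

The integrand is nonnegative. Let $t\to0$ and restrict the integral to $|y|>R$. □

### A.5 Proof of Lemma 5

All expectations and $L^p$ norms in this proof are conditional on $S$. By (7), changing $i_r$ moves $\theta_s$ by at most $C\eta e^{-\gamma\eta(r-s)}$ when $r>s$, and does not move it otherwise. McDiarmid's inequality gives $\|\theta_s-\mathbb E\theta_s\|_{L^4}\le C\sqrt\eta$.

Since $i_s$ is independent of $\theta_s$,

$$\mathbb Eg_s=\mathbb E\nabla\hat{\mathcal R}(\theta_s)=\nabla\hat{\mathcal R}(\mathbb E\theta_s)+O(\sqrt\eta).$$

So $\mathbb E\theta_s-\hat\theta$ is a run with forcing $O(\sqrt\eta)$. By (7), $\|\theta_s-\hat\theta\|_{L^4}\le C\sqrt\eta$ for every $s$, which proves the moment bound.

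Let $\hat A=\nabla^2\hat{\mathcal R}(\hat\theta)$, and write $g_r=A(\theta_r-\hat\theta)+\nabla l(\hat\theta;z_{i_r})+f_r$. Then $|f_r|\le2L|\theta_r-\hat\theta|$. The mean of $f_r$ given the older indices has norm at most

$$\|\hat A-A\|\,|\theta_r-\hat\theta|+C|\theta_r-\hat\theta|^2.$$

By (7),

$$X=-\sqrt\eta\sum_rp_r(A)\nabla l(\hat\theta;z_{i_r})-\sqrt\eta\sum_rp_r(A)f_r.$$

Split $f_r$ into its conditional mean and a martingale difference. This shows that the second sum, including its prefactor, has $L^2$ norm at most $C(\sqrt\eta+\|\hat A-A\|)$.

The first sum has independent centered terms of norm at most $C\sqrt\eta\,e^{-\gamma\eta r}$. Its covariance is (8) with $\Sigma$ replaced by the empirical gradient covariance $\hat\Sigma$ at $\hat\theta$. Since $\hat\theta\to\theta^*$, the law of large numbers gives $\hat A\to A$ and $\hat\Sigma\to\Sigma$ in probability. Lindeberg's theorem completes the proof. □

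## REFERENCES

[1] J. Sun, Y. Yang, G. Xun, and A. Zhang. 2023. Scheduling hyperparameters to improve generalization: From centralized SGD to asynchronous SGD. *ACM Trans. Knowl. Discov. Data* 17, 2, Article 29.

[2] S. Mandt, M. D. Hoffman, and D. M. Blei. 2017. Stochastic gradient descent as approximate Bayesian inference. *JMLR* 18.

[3] F. He, T. Liu, and D. Tao. 2019. Control batch size and learning rate to generalize well: Theoretical and empirical evidence. In *NeurIPS*.

[4] A. Camuto, G. Deligiannidis, M. A. Erdogdu, M. Gürbüzbalaban, U. Şimşekli, and L. Zhu. 2021. Fractal structure and generalization properties of stochastic optimization algorithms. In *NeurIPS*.

[5] G. Ch. Pflug. 1986. Stochastic minimization with constant step-size: Asymptotic laws. *SIAM J. Control Optim.* 24.

[6] J. Negrea, J. Yang, H. Feng, D. M. Roy, and J. H. Huggins. 2022. Tuning stochastic gradient algorithms for statistical inference via large-sample asymptotics. arXiv:2207.12395.

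[7] A. Pensia, V. Jog, and P.-L. Loh. 2018. Generalization error bounds for noisy, iterative algorithms. In *ISIT*.

[8] G. Neu, G. K. Dziugaite, M. Haghifam, and D. M. Roy. 2021. Information-theoretic generalization bounds for stochastic gradient descent. In *COLT*.

[9] P. Erdős. 1939. On a family of symmetric Bernoulli convolutions. *Amer. J. Math.* 61.

[10] P. P. Varjú. 2019. Absolute continuity of Bernoulli convolutions for algebraic parameters. *J. Amer. Math. Soc.* 32.

[11] I. Mitliagkas, C. Zhang, S. Hadjis, and C. Ré. 2016. Asynchrony begets momentum, with an application to deep learning. In *Allerton*.

[12] J. Ma and D. Yarats. 2019. Quasi-hyperbolic momentum and Adam for deep learning. In *ICLR*.

[13] D. A. McAllester. 1999. PAC-Bayesian model averaging. In *COLT*.

[14] A. Xu and M. Raginsky. 2017. Information-theoretic analysis of generalization capability of learning algorithms. In *NeurIPS*.

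[15] U. Küchler and B. Mensch. 1992. Langevin's stochastic differential equation extended by a time-delayed term. *Stochastics and Stochastics Reports* 40.

[16] I. Gitman, H. Lang, P. Zhang, and L. Xiao. 2019. Understanding the role of momentum in stochastic gradient methods. In *NeurIPS*.

[17] X. Li and W. B. Wu. 2026. Gaussian limits for SGD without stationary moments. arXiv:2610.05599.

[18] Y. Lei, Z. Wang, and X. Yuan. 2026. Stochastic gradient descent with momentum is algorithmically stable. arXiv:2605.28517.

[19] X. Deng, L. Shen, S. Li, T. Sun, D. Li, and D. Tao. 2023. Towards understanding the generalizability of delayed stochastic gradient descent. arXiv:2308.09430.

[20] Y. Peres and B. Solomyak. 1996. Absolute continuity of Bernoulli convolutions, a simple proof. *Math. Res. Lett.* 3.

[21] T. Jordan, M. Pollicott, and K. Simon. 2007. Hausdorff dimension for randomly perturbed self affine attractors. *Comm. Math. Phys.* 270.

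[22] D. Nualart. 2006. *The Malliavin Calculus and Related Topics* (2nd ed.). Springer.

[23] V. Bally and L. Caramellino. 2011. Riesz transform and integration by parts formulas for random variables. *Stochastic Process. Appl.* 121.
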